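# Local Polynomial Regression with Supersmooth Measurement Errors and an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local polynomial estimators are valued because they adjust to the design, that is, to the distribution of the covariate. We determine what this adjustment can achieve when the covariate is contaminated by a known supersmooth error of order at least one, and a curve with $p+1$ bounded derivatives is estimated at a point. Up to constants and a change of sample size, the locally minimax error equals the error of noiseless interpolation from the sparsest design that the data cannot distinguish from the true one. It is attained by a local polynomial estimator whose kernel is built from an estimated quadrature rule. With no assumption on the design, the change replaces $n$ by a fixed power of $n$. For normal errors and bounded designs, it replaces $n$ by $n^{1-o(1)}$. For doubling designs on an interval we obtain the exact rate, which knowledge of the design cannot improve. With normal errors this rate is $(\log\log n/\log n)^{p+1}$ in the interior and its square at the boundary, against the usual $(\log n)^{-(p+1)/2}$.

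**Keywords:** Boundary effects, Deconvolution, Design adaptation, Gaussian quadrature, Local minimax risk, Local polynomial, Measurement errors.

## 1 Introduction

Local polynomial fitting owes much of its popularity to design adaptation (Fan, 1992). Delaigle, Fan and Carroll (2009) carried the method over to covariates measured with error, and showed that it keeps its error-free bias. Their work leaves open what design adaptation ought to deliver when errors are present. How accurately can the curve be estimated under a given design, and can one estimator achieve this under every design? We address these questions for supersmooth errors of order $\beta\ge1$, such as normal and Cauchy errors.

We observe $n$ independent copies of $(W,Y)$, where $W=X+U$ and $U$ is independent of $(X,Y)$, with known density $f_U$. The law $P$ of $X$ is the *design*. The target is $m(x)=E(Y\mid X=x)$, and $m$ has $p+1$ bounded derivatives. With a fixed kernel and odd $p$, the local polynomial estimator has error of order $(\log n)^{-(p+1)/\beta}$. This is the worst-case rate of Fan and Truong (1993), and it takes no account of $P$.

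To describe the role of $P$, imagine that $m$ is observed without noise on a set $Z$. The best possible error at $x$ is then of order

$$\Pi(Z,x)=\inf\Big\{\prod_{z\in B}|z-x| : B\subset Z,\ \#B\le p+1\Big\},\tag{1.1}$$

where the empty product is 1. This is the product of the $p+1$ smallest distances from $x$ to $Z$, each capped at 1. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Let $\mathcal N_N(P)$ be the set of probability measures $Q$ with $H^2(f_U*Q,f_U*P)<1/N$; these are the designs that $N$ contaminated observations cannot reliably tell from $P$. Put

$$D_N(P,x)=\sup_{Q\in\mathcal N_N(P)}\Pi(\operatorname{supp}Q,x).\tag{1.2}$$

Our main result is that, for large $n$, the locally minimax error $r_n(P,x)$ defined in Section 3.1 satisfies

$$c\,D_{100n}(P,x)\ \le\ r_n(P,x)\ \le\ C\,D_N(P,x).\tag{1.3}$$

Here $c$ and $C$ depend only on $p$. For every design on the real line we may take $N=n^\kappa$, with $\kappa>0$ depending only on $f_U$. For normal errors and bounded designs we may take $N=n^{1-o(1)}$. The design need not have a density.

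The lower bound is elementary. The upper bound says that undetectable gaps in the design are the only obstacle, although $m$ and $P$ can be perturbed together in many other ways. It is attained by a local polynomial estimator whose kernel is learned from the data. The proof rests on an exact bias identity, (A.5), which holds for every measure. One consequence is that the boundary of a regular bounded design is where estimation is easiest.

Other work on errors-in-variables regression includes Comte and Taupin (2007), Huang and Zhou (2017) and Kato and Sasaki (2019), all of which assume a regular design density. Design-dependent rates without measurement error were studied by Gaïffas (2005). That bounded support brings in the scale $\log\log n/\log n$ is known for densities (Meister, 2007) and mixing distributions (Wu and Yang, 2020). The latter paper, like Lindsay (1989), uses Gaussian quadrature to estimate mixtures. Moduli such as (1.2) are in the tradition of Donoho (1994), and Ignatiadis and Wager (2022) use numerically optimized weights for bias-aware inference in convolution models. The extremal role of quadrature rules goes back to Chebyshev, Markov, Stieltjes and Krein; see Krein and Nudelman (1977). From Ortega-Cerdà and Seip (2002) we take the idea of treating a renormed space of band-limited functions as a de Branges space. To our knowledge, the choice of kernel, the identity (A.5) and the upper bound in (1.3) are new.

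## 2 Methodology

We first recall the method of unbiased scores, and then explain how to choose the kernel.

### 2.1 Local polynomial estimator with a given kernel

A function $a$ has an *unbiased score* $a^\sharp$ if $E\{a^\sharp(W)\mid X\}=a(X)$. In that case

$$\widehat E_l(a)=n^{-1}\sum_{j=1}^nY_j^l\,a^\sharp(W_j),\qquad l=0,1,$$

are unbiased for $E_0(a)=\int a\,dP$ and $E_1(a)=\int am\,dP$. Given a kernel $K(y)$ located at $x$, the estimator of Delaigle, Fan and Carroll (2009) is the first entry of $\widehat{\boldsymbol S}^{-1}\widehat{\boldsymbol T}$. The entries of $\widehat{\boldsymbol S}$ are $\widehat E_0\{(y-x)^{i+j}K\}$ and those of $\widehat{\boldsymbol T}$ are $\widehat E_1\{(y-x)^jK\}$.

We work in two settings. Each specifies a space $\mathcal H$ of real functions, a space $\mathcal A$ containing their pairwise products, and a ridge measure $\lambda$. We write $\phi_g(t)=\int e^{ity}g(y)\,dy$, and use the same symbol for characteristic functions.

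**Setting F (general errors).** Let $\Omega$ be the frequency specified in Section 3.1. The space $\mathcal H$ consists of the square integrable functions with spectrum in $[-\Omega/2,\Omega/2]$. The space $\mathcal A$ consists of the integrable functions with spectrum in $[-\Omega,\Omega]$. The scores are

$$a^\sharp(w)=\frac1{2\pi}\int e^{itw}\frac{\phi_a(-t)}{\phi_U(t)}\,dt,$$

and $\lambda$ is $n^{-1/8}$ times Lebesgue measure on $\{|y-x|\ge3\}$.

**Setting N (errors $N(0,\sigma^2)$).** Put

$$k=\lceil\log n/\log\log n\rceil,\qquad \eta_n=(\log\log n)^{-1/2},\qquad \varepsilon=n^{-1/2+\eta_n}.$$

The spaces $\mathcal H$ and $\mathcal A$ are the polynomials of degree at most $k$ and $2k$. The scores are $a^\sharp(w)=E\,a(w+i\sigma\xi)$, with $\xi$ standard normal (Stefanski, 1989). The measure $\lambda$ is $\varepsilon$ times the uniform law on $[x+\sqrt k,\,x+2\sqrt k]$.

### 2.2 Choice of the kernel

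*Step 1.* For $u,v\in\mathcal H$ define

$$\langle u,v\rangle=\widehat E_0(uv)+\int uv\,d\lambda.\tag{2.1}$$

Call this form *coercive* if it is positive definite in Setting N, or if $\langle u,u\rangle$ dominates a positive multiple of $\int u^2$ in Setting F. If it is not coercive, return the default values $\widehat m(x)=0$ and $\widehat D(x)=1$. In Setting N, do so also if $\max_j|W_j-x|>2\sigma\sqrt{\log n}$.

*Step 2.* Let $\Gamma$ be the reproducing kernel of $\mathcal H$ under (2.1). For real $t$, let $Z_t$ be the set of real zeros of $V_t(y)=(y-t)\Gamma(y,t)$. These are the nodes of the Gauss-type quadrature rule through $t$ for the estimated design.

*Step 3.* Choose, measurably, a value $t^*$ whose rule is sparsest at $x$:

$$\widehat D(x)=\max_t\Pi(Z_t,x)=\Pi(Z_{t^*},x).$$

Let $\rho$ be the smaller of 1 and the distance from $x$ to the $(p+1)$th nearest point of $Z_{t^*}$, taken as infinite if there is none. Let $z_1,\dots,z_J$ be the points of $Z_{t^*}$ in $[x-\rho,x+\rho]$. Then $J\le p+2$.

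*Step 4.* If $J\le1$, set $\widehat m(x)=0$. Otherwise fit a polynomial of degree $J-2$ with the kernel

$$K=v^2,\qquad v(y)=\frac{V_{t^*}(y)}{(y-z_1)\cdots(y-z_J)}.\tag{2.2}$$

That is, $\widehat m(x)$ is the first entry of $\widehat{\boldsymbol S}^{-1}\widehat{\boldsymbol T}$, where, for $0\le i,j\le J-2$,

$$\widehat S_{ij}=\langle (y-x)^iv,(y-x)^jv\rangle,\qquad \widehat T_j=\widehat E_1\{(y-x)^jK\}.$$

The kernel and $\widehat D(x)$ depend only on the $W_j$, and the estimator is linear in the $Y_j$. In Setting N, Step 3 is a one-dimensional search over the zeros of quasi-orthogonal polynomials.

## 3 Optimality

### 3.1 Conditions

Fix an integer $p\ge0$. Let $\mathcal M$ be the set of $m\in C^{p+1}(\mathbb R)$ with $\|m^{(j)}\|_\infty\le1$ for $0\le j\le p+1$.

**Condition A:** $E(Y\mid X)=m(X)$ with $m\in\mathcal M$, and $E(Y^2\mid X)\le2$.

Other bounds reduce to these by rescaling $Y$. A *model* is a law of $(X,Y)$, together with $m$, that satisfies Condition A. Its design is unrestricted.

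**Condition S:** For some $\beta\ge1$ and $c_1,C_1>0$, we have $E|U|^{c_1}<\infty$ and, for all $t$,

$$c_1\exp(-C_1|t|^\beta)\le|\phi_U(t)|\le C_1\exp(-c_1|t|^\beta).$$

Normal, Cauchy, Student and logistic errors satisfy Condition S. In Setting F we take $\Omega=(\kappa_0\log n)^{1/\beta}$. The constant $\kappa_0>0$ is fixed so small that, for large $n$,

$$\inf_{|t|\le\Omega}|\phi_U(t)|\ge n^{-1/32},\qquad \Omega\, e^{C_0(\Omega+1)}\le n^{1/32},\tag{3.1}$$

where $C_0$ is the absolute constant in (A.7). This is possible because $\beta\ge1$.

The *locally minimax error* $r_n(P,x)$ is the infimum of those $r$ for which some estimator $\widetilde m$ has $\Pr\{|\widetilde m-m(x)|>r\}\le1/4$ under every model with design in $\mathcal N_{100n}(P)$. The estimator in this definition may depend on $P$.

### 3.2 Main results

We begin with the lower bound, which holds for any error density.

**Theorem 3.1.** *There is $c_p>0$ such that, for all $n$, $P$ and $x$, the following hold with $D=D_{100n}(P,x)$.*

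*(a) Every estimator errs by at least $c_pD$, with probability at least $0.49$, under some model whose design lies in $\mathcal N_{100n}(P)$ and has a smooth positive density.*

*(b) Suppose that an interval covers $m(x)$ with probability at least $0.95$ under every model. Under design $P$, with $m=0$ and independent standard normal responses, its length is at least $c_pD$ with probability at least $0.79$.*

The next two theorems give the upper bounds. Put $C_p=12p+27$.

**Theorem 3.2.** *Assume Condition S and use Setting F. There are $\kappa,C,n_0>0$, depending only on $f_U$ and $\kappa_0$, with the following property. For $n\ge n_0$ and under every model, with probability at least $1-Cn^{-1/2}$,*

$$|\widehat m(x)-m(x)|\le C_p\widehat D(x)\quad\text{and}\quad\widehat D(x)\le D_{n^\kappa}(P,x)\qquad\text{for all }x\in\mathbb R.$$

**Theorem 3.3.** *Let $U\sim N(0,\sigma^2)$, use Setting N, and fix $x$.*

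*(a) For $n\ge n_0(\sigma)$ and under every model, $|\widehat m(x)-m(x)|\le C_p\widehat D(x)$ with probability at least $1-n^{-\eta_n}$.*

*(b) If $P$ is supported in $[x-M,x+M]$ and $n\ge n_0(\sigma,M)$, then with probability at least $1-n^{-\eta_n}$,*

$$\widehat D(x)\le D_N(P,x),\qquad N=n^{1-3\eta_n}.$$

These theorems imply (1.3). Indeed, if $Q\in\mathcal N_{100n}(P)$, the laws of $(W_1,\dots,W_n)$ under $P$ and $Q$ are within total variation distance $0.1$. Under any model with design $Q$, therefore, $|\widehat m(x)-m(x)|\le C_pD_N(P,x)$ with probability at least $0.9-o(1)$.

**Remark 3.1.** *Confidence statements.* The interval $\widehat m(x)\pm C_p\widehat D(x)$ has coverage tending to one uniformly over all models. In Setting F it gives a band on the whole line. By Theorem 3.1(b), its length is optimal in the sense of (1.3).

The supremum in (1.2) is over an infinite-dimensional set. It can be replaced by a maximum over one real parameter.

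**Proposition 3.1.** *Assume Condition S. Let $\overline D_n(P,x)$ be the number produced by Steps 1–3 in Setting F when $\widehat E_0$ is replaced by $E_0$. There is $c>0$, depending only on $p$, such that for $n\ge n_0$ and all $P$ and $x$,*

$$c\,D_n(P,x)\le\overline D_n(P,x)\le D_{n^\kappa}(P,x).$$

### 3.3 Behavior near the boundary

We now evaluate the rate for a class of bounded designs. Write $B(y,r)=[y-r,y+r]$.

**Condition C (doubling):** $P$ is supported in $[-1,1]$. For some $C_2,d>0$, we have $P\{B(y,tr)\}\le C_2t^dP\{B(y,r)\}$ whenever $|y|\le1$, $r>0$ and $t\ge1$.

This covers every density on $[-1,1]$ that is bounded above and below, however rough. It also allows finitely many zeros and integrable poles of power type. Define

$$h_n(x)=\frac{\sqrt{1-x^2}}{k_n}+\frac1{k_n^2},\qquad k_n=\begin{cases}\log n/\log\log n,&\beta>1,\\ \log n,&\beta=1.\end{cases}$$

**Theorem 3.4.** *Assume Conditions S and C. There are $c,C>0$ such that the following hold for all large $n$ and $N$ and all $x\in[-1,1]$.*

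*(a) Every $Q\in\mathcal N_N(P)$ has at least $p+1$ support points within distance $Ch_N(x)$ of $x$. Hence the estimators of Theorems 3.2 and 3.3 have error $O_P\{h_n(x)^{p+1}\}$.*

*(b) Let $0\le\nu\le p$. Every estimator of $m^{(\nu)}(x)$, even one that uses $P$, errs by at least $c\,h_n(x)^{p+1-\nu}$ with probability at least $0.49$ under some model with design $P$.*

For these designs, then, $r_n(P,x)\asymp h_n(x)^{p+1}$, and not knowing the design costs at most a constant factor. The rates are the $(p+1)$th powers of the following quantities.

| Error | Fixed kernel | Optimal, interior | Optimal, boundary |
|---|---|---|---|
| Normal | $(\log n)^{-1/2}$ | $\log\log n/\log n$ | $(\log\log n/\log n)^2$ |
| Cauchy, Student, logistic | $(\log n)^{-1}$ | $(\log n)^{-1}$ | $(\log n)^{-2}$ |

The estimator is not told where the boundary is. The form of $h_n(x)$ is the familiar spacing of Gauss nodes; see Mastroianni and Totik (2000) for the related theory of polynomial inequalities with doubling weights.

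## 4 Generalizations

In this section we assume Condition S and use Setting F.

### 4.1 Derivatives

Let $1\le\nu\le p$. Let $d_j(t)$ be the distance from $x$ to the $j$th nearest point of $Z_t$, capped at 1. Put

$$\widehat h=\max_td_\nu(t),\qquad\widehat D_\nu=\max_t\prod_{j=\nu+1}^{p+1}d_j(t).$$

Keeping the inner product (2.1), apply Steps 3 and 4 at the points $x+j\widehat h/p$, $0\le j\le p$. Let $\widehat m^{(\nu)}(x)$ be the $\nu$th derivative at $x$ of the polynomial of degree $p$ that interpolates the results. In the default case, use $\widehat m^{(\nu)}(x)=0$ and $\widehat D_\nu=1$.

**Proposition 4.1.** *Under every model, $|\widehat m^{(\nu)}(x)-m^{(\nu)}(x)|\le C\widehat D_\nu$ with probability at least $1-Cn^{-1/2}$. Under Condition C and for $|x|\le1$, we have $\widehat D_\nu=O_P\{h_n(x)^{p+1-\nu}\}$.*

The last rate is optimal by Theorem 3.4(b). For derivatives we do not claim optimality under every design.

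### 4.2 Unknown measurement error distribution

Suppose that $U$ is symmetric and that each $X_j$ is measured twice, with independent errors. In the scores, use $W_{j1}$ and replace $\phi_U$ by

$$\widehat\phi_U(t)=\max\Big[n^{-1}\sum_j\cos\{t(W_{j1}-W_{j2})\},\ n^{-1/16}\Big]^{1/2}.$$

This is a truncated version of the estimator of Delaigle, Hall and Meister (2008).

**Proposition 4.2.** *If (3.1) holds, Theorem 3.2 remains true for this estimator.*

Here $D_N$ still refers to one measurement per subject.

## 5 Discrete designs

We now let the errors be normal. For discrete designs, the estimator of Theorem 3.3 can be nearly root-$n$ consistent without any modification.

**Proposition 5.1.** *Let $P$ be a fixed design with finite support, and let $x$ be one of its atoms. In Setting N, the error is $O_P(n^{-1/2+o(1)})$ if $p\ge1$ and $O_P(n^{-1/4+o(1)})$ if $p=0$.*

One might hope to match, under every design, a statistician who knows the design. This is impossible, and it is the reason why $r_n(P,x)$ is defined through a neighborhood of $P$.

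**Proposition 5.2.** *For each integer $q\ge1$ and all large $n$, there are designs $P_0$ and $P_1$ with the following properties. If the design is known to be $P_l$, then $m(0)$ can be estimated with root mean squared error $O(n^{-1/4})$, uniformly over models. Yet every estimator errs by at least $c\,n^{-(p+1)/(4q)}$, with probability at least $0.45$, under some model with design $P_0$ or $P_1$.*

## 6 Concluding Remarks

For the errors considered here, unbiased scores and local polynomial fitting suffice for design adaptation in the sense of (1.3), provided that the design chooses the kernel. The two sides of (1.3) use different sample sizes. They have the same order under Condition C, but need not for irregular designs. We have not treated ordinary smooth errors, orders $\beta<1$ or fractional smoothness. The tuning constants were chosen for the proofs, and finite sample performance has not been studied.

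## A Appendix

Put $s=p+1$. Except in the proof of Theorem 3.4, we translate so that $x=0$. The constants $c$ and $C$ may change from line to line. Fix a smooth function $\chi$, with compact support in $(-1,1)$, such that $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Write $\operatorname{sinc}y=\sin y/y$.

### A.1 Derivation of the estimator

We use the following result of de Branges (1968); see Theorems C–E of Ortega-Cerdà and Seip (2002).

*Consider a Hilbert space of entire functions with continuous point evaluations and no common real zero. Suppose that the space and its norm are preserved by $u(z)\mapsto\overline{u(\bar z)}$, and by $u(z)\mapsto u(z)(z-\bar\zeta)/(z-\zeta)$ whenever $\zeta$ is a nonreal zero of $u$. Then there are smooth real functions $A>0$ and $\varphi$, with $\varphi'>0$, such that the reproducing kernel on the real line is*

$$\Gamma(y,t)=A(y)A(t)\frac{\sin\{\varphi(y)-\varphi(t)\}}{y-t}.\tag{A.1}$$

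*Moreover, for every $\alpha$ modulo $\pi$, with at most one exception, the set $Z(\alpha)=\{y:\varphi(y)\equiv\alpha \bmod\pi\}$ carries a positive measure $G_\alpha$ such that $\langle u,v\rangle=\int u\bar v\,dG_\alpha$ for all $u,v$ in the space.*

When (2.1) is coercive, the result applies to the complexification of $\mathcal H$. The norm depends only on the values of $|u|$ on the real line, and in Setting F it is equivalent to the $L^2$ norm.

By (A.1), $Z_t=Z\{\varphi(t)\}$. Since $\dim\mathcal H\ge2$, every $\alpha$ modulo $\pi$ arises in this way. The function $F(\alpha)=\Pi\{Z(\alpha),0\}$ is continuous and $\pi$-periodic, and it vanishes only when $0\in Z(\alpha)$. So its maximum $\widehat D$ is attained and is positive.

**Proposition A.1.** *Suppose that the form is coercive and that $\langle u,v\rangle=\int uv\,d\mu$ on $\mathcal H$ for some positive measure $\mu$. If $J\le1$, then $\widehat D=1$. If $J\ge2$, then $\widehat m(0)=\widehat E_1(a)$ for a function $a\in\mathcal A$ such that, for all $m\in\mathcal M$,*

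$$\Big|\int am\,d\mu-m(0)\Big|\le(8s+11)\widehat D,\qquad\int_{|y|\ge2}|a|\,d\mu\le(s+1)\widehat D.$$

*Proof.* Let $\alpha^*=\varphi(t^*)$, $I=\{z_1,\dots,z_J\}$ and $\omega(y)=\prod_i(y-z_i)$. No $z_i$ is zero. If $J=0$ then $\widehat D=1$, so let $J\ge1$. Define

$$\gamma_i=\frac1{\varphi'(z_i)},\qquad\theta=\frac{\sum_i\gamma_i/z_i}{\sum_i\gamma_i}.$$

We split the proof into four parts.

*(i) The first-order condition.* As $\alpha$ passes through $\alpha^*$, the node $z_i$ moves with velocity $\gamma_i$. By (1.1), $\log F$ is locally the minimum of finitely many smooth functions $\sum_{z\in B}\log|z|$. Every set $B$ that is minimizing at $\alpha^*$ is contained in $I$ and contains all nodes with $|z_i|<\rho$.

Since $\alpha^*$ is a maximum, the derivatives of these minimizing functions cannot all be positive or all be negative. Some convex combination of them therefore vanishes:

$$\sum_iw_i\gamma_i/z_i=0,\qquad 0\le w_i\le1,\quad w_i=1\text{ if }|z_i|<\rho.$$

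Hence $|\sum_i\gamma_i/z_i|=|\sum_i(1-w_i)\gamma_i/z_i|\le\sum_i\gamma_i/\rho$, that is, $|\theta|\le1/\rho$. If $J\le s$ and $\rho<1$, then $I$ is the only minimizing set, and $\theta=0$. There are thus two cases:

- (a) $J\le s$, $|\omega(0)|=\widehat D$ and $|\theta|\le1$;
- (b) $J=s+1$, both $\rho$ and $-\rho$ belong to $I$, $|\omega(0)|=\rho\widehat D$ and $|\theta|\le1/\rho$.

In both cases $|1-\theta z_i|\le2$. If $J=1$, case (a) gives $|1/z_1|\le1$, so $\widehat D=1$. From now on $J\ge2$.

*(ii) The equivalent kernel.* Rescaling $K$ does not change the estimator, so we may take $V_{t^*}=A\sin(\varphi-\alpha^*)$. Put

$$e_i(y)=\frac{V_{t^*}(y)}{y-z_i}=\pm\frac{\Gamma(y,z_i)}{A(z_i)}.$$

By (A.1), $\langle e_i,e_j\rangle=\delta_{ij}/\gamma_i$. In particular, $d\mu_i=\gamma_ie_i^2\,d\mu$ is a probability measure.

For a polynomial $q$ of degree less than $J$, partial fractions give $qv=\sum_iq(z_i)e_i/\omega'(z_i)$. So, for two such polynomials,

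$$\int q_1q_2v^2\,d\mu=\sum_i\frac{q_1(z_i)q_2(z_i)}{\gamma_i\,\omega'(z_i)^2}.\tag{A.2}$$

Define

$$\ell(y)=-\omega(0)\sum_i\gamma_i\Big(\frac1{z_i}-\theta\Big)\frac{\omega(y)}{y-z_i}.$$

The coefficients $\gamma_i(1/z_i-\theta)$ sum to zero. Consequently $\deg\ell\le J-2$, and

$$y\,\ell(y)=-\omega(0)\sum_i\gamma_i(1-\theta z_i)\frac{\omega(y)}{y-z_i}.\tag{A.3}$$

If $\deg q\le J-2$, then $\sum_iq(z_i)/\omega'(z_i)=0$. By (A.2) and Lagrange's formula,

$$\int\ell q\,v^2\,d\mu=-\omega(0)\sum_i\Big(\frac1{z_i}-\theta\Big)\frac{q(z_i)}{\omega'(z_i)}=q(0).$$

Thus the coefficients of $\ell$ form the first row of $\widehat{\boldsymbol S}^{-1}$. It follows that $\widehat m(0)=\widehat E_1(a)$ with $a=\ell v^2$, and that $\int a\,d\mu=1$. Multiplying (A.3) by $\omega v^2$ gives

$$y\,\omega(y)a(y)=-\omega(0)\sum_i(1-\theta z_i)(y-z_i)\gamma_ie_i(y)^2.\tag{A.4}$$

*(iii) The bias identity.* Square brackets denote divided differences, and $I_i=I\setminus\{z_i\}$. Newton's formula reads

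$$m(y)=m(0)+y\,q(y)+y\,\omega(y)\,m[0,I,y],$$

where $\deg q<J$ and $q(z_i)=m[0,z_i]$. Integrate this against $a\,d\mu$. By (A.2) and (A.3), the middle term contributes

$$-\omega(0)\sum_i\frac{(1-\theta z_i)\,m[0,z_i]}{\omega'(z_i)}=-\omega(0)\big(m[0,I]-\theta\,m[I]\big).$$

For the last term, use (A.4) and the relation $(y-z_i)m[0,I,y]=m[0,I_i,y]-m[0,I]$. We obtain

$$\int am\,d\mu-m(0)=-\omega(0)\Big\{m[0,I]-\theta\,m[I]+\sum_i(1-\theta z_i)\int\big(m[0,I_i,y]-m[0,I]\big)\,d\mu_i(y)\Big\}.\tag{A.5}$$

*(iv) The bounds.* Divided differences of $m$ of order at most $s$ are bounded by 1. In case (a) only these occur, so the expression in braces is at most $2+4s$ in modulus.

In case (b), $m[I]$ has order $s$, so $|\theta\,m[I]|\le1/\rho$. The other differences have order $s+1$, and their arguments include 0 and at least one of $\pm\rho$. Applying the recursion for divided differences to the two extreme arguments bounds each of them by $2/\rho$. The braces are then at most $\{3+8(s+1)\}/\rho$ in modulus. This proves the first inequality.

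If $|y|\ge2$, then $|y-z_j|\ge1$ for all $j$. So (A.4) gives $|a(y)|\le\widehat D\sum_i\gamma_ie_i(y)^2$, which proves the second. ∎

### A.2 Proofs of the results of Section 3

The proofs use four lemmas, which are given at the end of this subsection. Let $\mathcal G$ be the event that

$$|\widehat E_l(a)-E_l(a)|\le\tfrac12\int|a|\,d\lambda\qquad\text{for all }a\in\mathcal A\text{ and }l=0,1.\tag{A.6}$$

**Proof of Theorem 3.1.** We may assume $D>0$. Choose $Q\in\mathcal N_{100n}(P)$ with $\Pi(\operatorname{supp}Q,0)\ge D/2$. Take $g$ from Lemma A.1, so that $g=0$ on $\operatorname{supp}Q$ and $g(0)\ge cD$.

Let $Q'$ be the convolution of $Q$ with a centered normal law. If its variance is small enough, then $Q'\in\mathcal N_{100n}(P)$ and $n\int g^2\,dQ'\le10^{-4}$. Let $Y-m(X)$ be standard normal and independent of $X$. By Pinsker's inequality, the sample laws for $(Q',m=0)$ and $(Q',m=g)$ are within total variation distance $0.01$. Under one of them, any estimator errs by at least $g(0)/2$ with probability at least $0.49$. This proves (a).

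Under $(Q',m=0)$, an interval as in (b) contains both 0 and $g(0)$ with probability at least $0.89$. The sample law for $(P,m=0)$ is within total variation distance $(nH^2)^{1/2}\le0.1$ of that law. This proves (b). ∎

**Proof of Theorem 3.2.** Theorem 1 of Kovrijkine (2001), applied to the set $\{|y|\ge3\}$, gives an absolute constant $C_0$ such that

$$\int|a|\le e^{C_0(\Omega+1)}\int_{|y|\ge3}|a|\tag{A.7}$$

for every integrable $a$ with spectrum in $[-\Omega,\Omega]$. Put

$$\widehat\Phi_l(t)=\frac{\sum_jY_j^le^{itW_j}}{n\,\phi_U(t)},\qquad\Phi_l(t)=E(Y^le^{itX}),\qquad\delta_l=\int_{-\Omega}^\Omega|\widehat\Phi_l-\Phi_l|.$$

Fourier inversion, (A.7) and (3.1) give

$$|\widehat E_l(a)-E_l(a)|\le\delta_l\int|a|\le\frac{\delta_l}{\Omega}\,n^{5/32}\int|a|\,d\lambda.\tag{A.8}$$

For $|t|\le\Omega$ we have $E|\widehat\Phi_l(t)-\Phi_l(t)|^2\le2n^{-15/16}$. By Minkowski's inequality, and with room to spare,

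$$(E\delta_l^2)^{1/2}\le C\,\Omega\,n^{-13/32}.\tag{A.9}$$

The $\delta_l$ do not depend on $x$. By Markov's inequality, $\mathcal G$ holds for all $x$ at once with probability at least $1-Cn^{-1/2}$. Lemma A.2 then gives the first assertion.

For the second, work on $\mathcal G$, with $\mu$ as in Lemma A.2. Let $\alpha$ be nonexceptional. We modify $G_\alpha$ to obtain a design close to $P$. Put $u(y)=\operatorname{sinc}(n^{-1/16}y)$, which belongs to $\mathcal H$. Then

$$\int u^2\,d(\mu-P)\le Cn^{-1/16},\qquad\int u^2\,dG_\alpha=\int u^2\,d\mu\le2.$$

Take $b=b_{\Omega/4}$ from Lemma A.3. For each $w$, the function $u(y)b(w-y)$ belongs to $\mathcal H$. The quadrature identity therefore gives

$$b*\{u^2(G_\alpha-P)\}=b*\{u^2(\mu-P)\}.$$

It follows that

$$\|f_U*\{u^2(G_\alpha-P)\}\|_1\le3\|f_U-b\|_1+Cn^{-1/16}\le Cn^{-c}.$$

Define $Q_1=u^2G_\alpha+(1-u^2)1_{\{|y|\ge1\}}P$. Since $1-u^2\le n^{-1/8}$ on $(-1,1)$, we have $\|f_U*(Q_1-P)\|_1\le Cn^{-c}$. Normalizing $Q_1$ to a probability measure $Q$ at most doubles this bound. As $H^2$ is bounded by the $L^1$ distance, there is $\kappa>0$ such that

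$$Q\in\mathcal N_{n^\kappa}(P),\qquad\operatorname{supp}Q\cap(-1,1)\subset Z(\alpha).\tag{A.10}$$

Hence $F(\alpha)\le D_{n^\kappa}(P,0)$. By continuity, this also holds at the exceptional $\alpha$. ∎

**Proof of Theorem 3.3.** Put $b=2\sigma\sqrt{\log n}$, and suppose first that $P$ is supported in $[-2b,2b]$. For $j\le2k$ we have $E(|X+U+i\sigma\xi|^{2j}\mid X)\le(Cb)^{2j}$. So $\widehat E_l(y^j)$ has standard deviation at most $(2/n)^{1/2}(Cb)^j$.

Expansion in the Legendre polynomials of $[1,2]$ shows that every polynomial $q=\sum q_jy^j$ of degree at most $2k$ has $\sum|q_j|\le C^k\int_1^2|q|$. Therefore, for $a=\sum a_jy^j\in\mathcal A$,

$$\sum_j|a_j|k^{j/2}\le C^k\varepsilon^{-1}\int|a|\,d\lambda.$$

Since $b^2/k\le C\log\log n$, it follows that

$$E\bigg\{\sup_{a\ne0}\frac{|\widehat E_l(a)-E_l(a)|}{\int|a|\,d\lambda}\bigg\}^2\le\frac{(C\log\log n)^{2k}}{n\varepsilon^2}=n^{-2\eta_n\{1+o(1)\}}.$$

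Thus $\Pr(\mathcal G^c)=o(n^{-\eta_n})$, uniformly over such models.

(a) Now let $P$ be arbitrary. Given that all $|X_j|\le2b$, the data are a sample from a model with the truncated design and the same $m$. The bound just proved and Lemma A.2 apply to that model. If some $|X_j|>2b$, the default is returned unless $\max_j|U_j|>b$, an event of probability at most $2/n$. The default always satisfies the inequality in (a).

(b) Here $\Pr(\max_j|W_j|>b)\le n^{-1+o(1)}$. So we may work on $\mathcal G$ and assume that the default is not returned. Let $\alpha$ be nonexceptional and put $r=2\sqrt k$. The measures $G_\alpha$ and $\mu$ have the same moments up to order $2k$. Since $(M/r)^{2k}\le n^{-1+o(1)}\le\varepsilon/2$,

$$\int y^{2k}\,dP\le\int y^{2k}\,dG_\alpha\le2\varepsilon r^{2k}.$$

Let $G$ be the restriction of $G_\alpha$ to $[-r,r]$. For $j\le2k$,

$$\Big|\int y^j\,d(G-P)\Big|\le\int|y|^j\,d(\mu-P)+r^{j-2k}\int y^{2k}\,dG_\alpha\le4\varepsilon r^j.$$

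For $j>2k$, the left side is at most $r^{j-2k}\int y^{2k}\,d(G+P)\le4\varepsilon r^j$.

Lemma A.4 now gives $H^2(f_U*G,f_U*P)\le\varepsilon^2e^{Ck}$. Normalizing $G$ changes $H$ by at most $4\varepsilon$. Since $k=o(\eta_n\log n)$, the resulting design belongs to $\mathcal N_N(P)$. Its support lies in $Z(\alpha)$, so $F(\alpha)\le D_N(P,0)$. Continuity covers the exceptional $\alpha$. ∎

**Proof of Proposition 3.1.** The upper bound is the argument leading to (A.10), with $\mu=P+\lambda$.

For the lower bound, let $Q\in\mathcal N_n(P)$. Then $|\phi_Q-\phi_P|\le2n^{-15/32}$ on $[-\Omega,\Omega]$. As in (A.8), $|\int a\,d(P-Q)|\le\frac12\int|a|\,d\lambda$ on $\mathcal A$. As in Lemma A.2, the form $\int uv\,d(P+\lambda)$ is then also represented by a measure $\mu=Q+(1+\zeta)\lambda$ with $|\zeta|\le1/2$.

The function $g$ given by Lemma A.1 for $\operatorname{supp}Q$ vanishes $\mu$-almost everywhere. Proposition A.1 yields $c\,\Pi(\operatorname{supp}Q,0)\le g(0)\le(8s+11)\overline D_n$. ∎

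**Proof of Theorem 3.4.** In this proof $k$ is a large integer, to be chosen. Put $\Delta(y)=\sqrt{1-y^2}/k+1/k^2$, and write $\Delta=\Delta(x)$ and $P_x=P\{B(x,\Delta)\}$. Let $x=\cos\vartheta_0$ and $y=\cos\vartheta$, with angles in $[0,\pi]$, and put $\tau(y)=1+k|\vartheta-\vartheta_0|$. Then

$$|y-x|\le\tau(y)^2\Delta,\qquad\Delta(y)\ge\Delta/\tau(y).\tag{A.11}$$

Also, for fixed $c>0$, the cosine maps an arc in $[0,\pi]$ of length $c/k$, with endpoint $\vartheta$, onto an interval of length comparable to $\Delta(y)$.

Fix an integer $L>s+d$. With $f(t)=[\sin(kt/2)/\{k\sin(t/2)\}]^2$, define the Jackson-type polynomial

$$\Lambda(\cos\vartheta)=\{f(\vartheta-\vartheta_0)+f(\vartheta+\vartheta_0)\}^{2L}.$$

It has degree at most $2Lk$ and is nonnegative on $\mathbb R$. On $[-1,1]$ it satisfies, for some $c_0\in(0,1)$,

$$\Lambda(y)\le C\tau(y)^{-4L},\qquad\Lambda(y)\ge c\ \text{ if }|y-x|\le c_0\Delta.\tag{A.12}$$

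(a) By (A.11) and Condition C, $P(\tau\le t)\le Ct^{2d}P_x$. Hence

$$\int(y-x)^2\Lambda\,dP\le C\Delta^2P_x,\qquad\int_{B(x,\Delta)}\Lambda\,dP\ge cP_x.$$

Put $\Omega=(\kappa_0\log N)^{1/\beta}$, $l=Lk+2$ and $R=\max(1,2l/\Omega)$. For a constant $B_1$, define

$$\psi(y)=\{B_1^2\Delta^2-(y-x)^2\}\,\Lambda(y)\operatorname{sinc}^{2l}\{(y-x)/R\}.$$

The last factor lies in $[0,1]$, and for large $k$ it exceeds $1/2$ on $B(x,\Delta)$. If $B_1$ is large enough, therefore,

$$\int\psi\,dP\ge\Delta^2P_x\ge k^{-C}.$$

The spectrum of $\psi$ lies in $[-\Omega,\Omega]$. Its polynomial factor has degree at most $2l-2$ and is bounded by $C$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, this factor is bounded by $C\{2\max(1,|y|)\}^{2l-2}$ on $\mathbb R$. So $\|\psi\|_1\le(CR)^{2l}$.

Take $k=\lfloor c'k_N\rfloor$. If $\beta>1$, then $R\le\log N$ for large $N$. If $\beta=1$ and $c'$ is small, then $R=1$. In both cases $\|\psi\|_1\le N^{1/4}$ for small $c'$. For $Q\in\mathcal N_N(P)$, Fourier inversion and (3.1) give

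$$\Big|\int\psi\,d(Q-P)\Big|\le\Omega N^{-15/32}\|\psi\|_1=o(k^{-C}).$$

Thus $\int\psi\,dQ>0$. Since $\psi\le0$ outside $B(x,B_1\Delta)$, the support of $Q$ meets that interval.

This conclusion holds at every point of $[-1,1]$. Apply it at $x_j=x\pm jB_2\Delta$, $0\le j\le p$, with the sign pointing toward the origin. We have $\Delta(x_j)\le(1+\sqrt{2pB_2})\Delta$. For a large constant $B_2$, the $p+1$ resulting intervals are disjoint. This proves the first assertion. The second follows because $h_N(x)\asymp h_n(x)$ for the values of $N$ in Theorems 3.2 and 3.3.

(b) We first show that every polynomial $a$ of degree less than $k$ satisfies

$$\mathcal B(a):=\sup_{g\in\mathcal M}\Big|g^{(\nu)}(x)-\int ag\,dP\Big|\ge c\Delta^{s-\nu}.\tag{A.13}$$

Let $M_a=\max_{[-1,1]}|a\Lambda|$, attained at $y_*$, and put $\tau_*=\tau(y_*)$. Taking $g(y)=c\Delta^{s-\nu}(y-x)^\nu\chi\{(y-x)/(c_0\Delta)\}$ and using (A.12), we find

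$$\mathcal B(a)\ge c\Delta^{s-\nu}-C\Delta^sM_aP_x.\tag{A.14}$$

Next suppose $M_a>0$, and apply Bernstein's inequality to the trigonometric polynomial $(a\Lambda)(\cos\vartheta)$. It shows that $|a\Lambda|\ge M_a/2$ within angular distance $c/k$ of $y_*$. On the corresponding interval, $a$ has constant sign and $|a|\ge cM_a\tau_*^{4L}$.

By (A.11), that interval contains an open subinterval which avoids $x$, has radius $r=c\Delta/\tau_*$, and has its center $y_1$ within $C\tau_*^2\Delta$ of $x$. Condition C gives $P\{B(y_1,r/2)\}\ge c\tau_*^{-3d}P_x$. Taking $g(y)=cr^s\chi\{(y-y_1)/r\}$, we obtain

$$\mathcal B(a)\ge c\,\tau_*^{4L-s-3d}\Delta^sM_aP_x\ge c\Delta^sM_aP_x.$$

Together with (A.14), this proves (A.13).

By the Hahn–Banach theorem, $\inf_a\mathcal B(a)$ is the supremum of $g^{(\nu)}(x)$ over those $g\in\mathcal M$ with $\int y^jg\,dP=0$ for all $j<k$. Choose such a $g$ with $g^{(\nu)}(x)\ge c\Delta^{s-\nu}$.

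Let $Y\in\{-1,1\}$ have conditional mean $g(X)$ or $-g(X)$. The total variation distance between the two laws of $(W,Y)$ is $\|f_U*(gP)\|_1$. Lemma A.3, Taylor's formula and Bernstein's inequality $\|b_T^{(k)}\|_1\le T^k\|b_T\|_1$ give

$$\|f_U*(gP)\|_1\le Ce^{-cT^\beta}+CT^k/k!.$$

Take $T=(C'\log n)^{1/\beta}$ and then $k=\lceil C''k_n\rceil$, with large constants. The bound becomes $O(n^{-2})$. The two sample laws are therefore asymptotically indistinguishable, and (b) follows. ∎

**Lemma A.1.** *For every $Z\subset\mathbb R$ there is $g\in\mathcal M$, supported in $[-1,1]$ and vanishing on $Z$, with $g(0)\ge c\,\Pi(Z,0)$. Here $c$ depends only on $p$.*

*Proof.* Let $r$ be the largest number in $[0,1]$ such that $Z\cap(-r,r)$ has at most $p$ points. If $r=0$, then $\Pi(Z,0)=0$ and we take $g=0$. Otherwise call these points $y_1,\dots,y_j$. Then $\Pi(Z,0)\le r^{s-j}\prod_i|y_i|$. Take $g(y)=\pm c\,r^{s-j}\chi(y/r)\prod_i(y-y_i)$. Its $l$th derivative is bounded by $Cc\,r^{s-l}$ for $l\le s$, so $g\in\mathcal M$ for small $c$. ∎

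**Lemma A.2.** *Let $n$ be large. On $\mathcal G$, the form (2.1) is coercive and equals $\int uv\,d\mu$, where $\mu=P+(1+\zeta)\lambda$ and $|\zeta|\le1/2$. Moreover $|\widehat m(0)-m(0)|\le C_p\widehat D$.*

*Proof.* By (A.6) and the Hahn–Banach theorem in $L^1(\lambda)$, there is a function $\zeta$ with $|\zeta|\le1/2$ and $\widehat E_0(a)-E_0(a)=\int a\zeta\,d\lambda$ on $\mathcal A$. This gives the representation. Coercivity follows from $\mu\ge\lambda/2$, together with (A.7) in Setting F.

If the default is returned or $J\le1$, the error is at most $1=\widehat D$. Otherwise, with $a$ as in Proposition A.1,

$$\widehat m(0)-m(0)=\Big\{\int am\,d\mu-m(0)\Big\}-\int am(1+\zeta)\,d\lambda+\{\widehat E_1(a)-E_1(a)\}.$$

The last two terms together are at most $2\int|a|\,d\lambda\le4\int_{|y|\ge2}|a|\,d\mu$ in modulus. Proposition A.1 bounds the total by $(12s+15)\widehat D=C_p\widehat D$. ∎

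**Lemma A.3.** *Under Condition S, for $T\ge1$ there is a bounded real function $b_T$, with spectrum in $[-T,T]$, such that $\|b_T\|_1\le C$ and $\|f_U-b_T\|_1\le Ce^{-cT^\beta}$.*

*Proof.* Let $w$ be a real Schwartz function with $\phi_w=1$ on $[-1/2,1/2]$ and $\phi_w=0$ outside $[-1,1]$. Put $b_T=f_U*\{Tw(T\cdot)\}$. Fourier inversion gives $\|f_U-b_T\|_\infty\le Ce^{-2c'T^\beta}$ for some $c'>0$. By the moment condition, the integral of $f_U+|b_T|$ over $|y|>R\ge1$ is at most $CR^{-c_1}$. Take $R=e^{c'T^\beta}$. ∎

The last lemma is a version of a standard bound; see Wu and Yang (2020).

**Lemma A.4.** *Let $U\sim N(0,\sigma^2)$. Let $P$ be a probability measure on $[-M,M]$, and $G$ a finite measure with compact support. If $|\int y^j\,d(G-P)|\le\delta r^j$ for all $j\ge0$, then*

$$H^2(f_U*G,f_U*P)\le\int\frac{\{f_U*(G-P)\}^2}{f_U*P}\le\delta^2e^{2(r+M)^2/\sigma^2}.$$

*Proof.* Let $\bar x$ be the mean of $P$. Jensen's inequality gives $f_U*P(w)\ge f_U(w-\bar x)e^{-M^2/(2\sigma^2)}$. Also

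$$\int\frac{f_U(w-y)f_U(w-y')}{f_U(w-\bar x)}\,dw=e^{(y-\bar x)(y'-\bar x)/\sigma^2}.$$

Expanding the exponential bounds the middle expression of the lemma by

$$e^{M^2/(2\sigma^2)}\sum_{j\ge0}\frac{\{\int(y-\bar x)^j\,d(G-P)\}^2}{j!\,\sigma^{2j}}.$$

By the binomial theorem, the $j$th integral is at most $\delta(r+M)^j$ in modulus. ∎

### A.3 Proofs of the results of Sections 4 and 5

**Proof of Proposition 4.1.** If an interval contains $\nu+1$ points of one set $Z(\alpha)$, then $\varphi$ increases by at least $\nu\pi$ on it. It therefore contains at least $\nu$ points of every other such set. Hence $d_\nu(t)\le\widehat h\le d_{\nu+1}(t)$ for all $t$.

It follows that $\widehat h^{s-\nu}\le\widehat D_\nu$ and that, for $|x'|\le\widehat h$,

$$\max_t\Pi(Z_t,x')\le\max_t\prod_{j\le s}\{\widehat h+d_j(t)\}\le2^s\widehat h^\nu\widehat D_\nu.$$

The ridge is at distance at least 2 from $x'$, so Lemma A.2 applies there. On $\mathcal G$, each interpolated value thus has error at most $C\widehat h^\nu\widehat D_\nu$. By Taylor's formula, the derivative has error at most $C\widehat D_\nu+C\widehat h^{s-\nu}\le C\widehat D_\nu$.

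Under Condition C, (A.10) and Theorem 3.4(a) give $d_s(t)\le Ch_n(x)$ for every nonexceptional rule. By continuity this holds for all rules. ∎

**Proof of Proposition 4.2.** Symmetry and Condition S imply $\phi_U>0$. For $|t|\le\Omega$, both $\phi_U^2$ and $\widehat\phi_U^2$ are at least $n^{-1/16}$. So

$$|1/\widehat\phi_U-1/\phi_U|\le n^{3/32}|\widehat\phi_U^2-\phi_U^2|.$$

Since $E|\widehat\phi_U^2-\phi_U^2|^2\le1/n$, the bound (A.9) still holds. The proof of Theorem 3.2 uses no other probabilistic property of $\widehat\Phi_l$. ∎

**Proof of Proposition 5.1.** Choose a nonnegative band-limited Schwartz function $w$ that equals 1 at 0 and vanishes at the other atoms of $P$. The functions $y^jw(y)$, $j=0,1,2$, have bounded unbiased scores. So, for large $N$ and $Q\in\mathcal N_N(P)$,

$$\int w\,dQ\ge c,\qquad\Big|\int yw\,dQ\Big|+\int y^2w\,dQ\le CN^{-1/2}.$$

Take $g$ from Lemma A.1 for $\operatorname{supp}Q$, and expand it about 0 in the identity $\int gw\,dQ=0$. This gives $g(0)\le CN^{-1/2}$ if $p\ge1$. If $p=0$, the Cauchy–Schwarz inequality gives $g(0)\le CN^{-1/4}$. The same bounds hold for $D_N(P,0)$, and Theorem 3.3 applies. ∎

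**Proof of Proposition 5.2.** Put $h=c'n^{-1/(4q)}$ and, for $l=0,1$,

$$P_l=\frac1{1+2^{2q-1}}\bigg\{\delta_0+\sum_{\substack{0\le j\le2q\\ j\equiv l\ (\mathrm{mod}\ 2)}}\binom{2q}j\delta_{jh}\bigg\},$$

where $\delta_y$ is the unit mass at $y$. Each design has $q+1$ atoms, including 0. Their moments of order less than $2q$ agree.

Suppose that $P_l$ is known. Let $a$ be the polynomial of degree $q$ that equals $1/P_l(\{0\})$ at 0 and vanishes at the other atoms. Its coefficients are $O(h^{-q})$. So $\widehat E_1(a)$ is unbiased for $m(0)$, with variance $O(h^{-2q}/n)=O(n^{-1/2})$.

For the lower bound, let $m_1(y)=ch^s\chi(y/h)$ and $m_0=m_1/2$. Then $m_0P_0=m_1P_1$. Let $Y\in\{-1,1\}$ have conditional mean $m_l(X)$ under $P_l$. On the event $Y=\pm1$, the covariate has measure $(1\pm m_l)P_l/2\ge P_l/4$, and the measures for $l=0$ and $l=1$ differ by $(P_0-P_1)/2$.

Apply Lemma A.4 with $r=M=1$ and $\delta=2(2qh)^{2q}$. It bounds the squared Hellinger distance between the two laws of $(W,Y)$ by $Ch^{4q}$. This is at most $1/(100n)$ if $c'$ is small. The sample laws are then within total variation distance $0.1$, while $m_1(0)-m_0(0)=ch^s/2$. ∎
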